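\documentclass{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem,hyperref}
\hypersetup{hidelinks}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rea}{Re}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}

\begin{document}
\begin{frontmatter}
\title{The Rayleigh Residual Can Have Cubically Many Saddles of Index One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The squared Rayleigh residual of a complex $n\times n$ matrix has no local
minima other than eigenlines. For a normal matrix in general position,
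only $O(n)$ of its critical components have a single unstable direction.
We show that this second property fails without normality: the largest
possible number of nondegenerate saddles of index one has exact order
$n^3$. The same holds for each index between $1$ and $n/2$. The examples
are strongly nonnormal and reuse three Jordan blocks at many widely
separated scales. We also prove that the largest total number of
nondegenerate critical points with positive residual lies between
$\frac59n(n-1)^2$ and $n(n-1)^2$. Finally, we deduce that a resolvent norm
can have order $n^3$ strict local minima and that a pseudospectrum can
have order $n^2$ holes, both orders being optimal, and that the Frobenius
distance to the matrices with a multiple eigenvalue can have at least
order $n^3$ strict local minimizers.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Let $A\in M_n(\C)$, $n\geq2$. We count the critical points on
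$\mathbb{CP}^{n-1}$ of the squared Rayleigh residual, defined for unit
vectors by
\[
    z_A(u)=u^*Au,\qquad R_A(u)=Au-z_A(u)u,\qquad \rho_A(u)=\|R_A(u)\|^2.
\]
Shen~\cite{Shen} proposed computing eigenpairs by following the negative
gradient flow of $\rho_A$, and established two facts about its landscape:
\begin{enumerate}
    \item For every $A$, each critical point with positive residual has
    a direction of negative curvature \cite[Theorem~2.2]{Shen}.
    \item For normal $A$ in general position, these critical points form
    one circle for each pair of eigenvalues and one two-torus for each
    acute triangle of eigenvalues. A component has exactly one unstable
    direction if and only if it comes from an edge of the Gabriel graph
    of the spectrum \cite[Theorem~4.7 and Remark~5.4]{Shen}.
\end{enumerate}
Components with one unstable direction have a special role. Their stable
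manifolds are the only ones of codimension one, so they supply the walls
between the basins of the eigenlines. The Gabriel graph is planar, and
hence in the normal case there are at most $3n-6$ such components for
$n\geq3$, although the whole critical set may have order $n^3$ components.

We ask how much of this picture holds for all matrices. A saddle of index
one is still a planar object, namely a saddle of
$z\mapsto\sigma_{\min}(A-zI)$, and this function has at most $n$ local
minima. Nevertheless, we show that the largest possible number $M_1(n)$ of
nondegenerate saddles of index one satisfies
\[
    \boxed{\;8\Bigl\lfloor\frac n{18}\Bigr\rfloor^3\leq M_1(n)\leq
    \frac12\,n(n-1)^2.\;}
\]
Thus the worst-case count jumps from $n$ at index zero to the largest
possible order already at index one.

Two lines of earlier work are close to this question. The first concerns
the least singular value. Burke, Lewis, and Overton~\cite{BLO} showed that
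$\sigma_{\min}(A-zI)$ has no local minima off the spectrum. Cornean, Garde,
Jensen, and Kn\"orr~\cite{CGJK} gave criteria and examples for its local
maxima. Alam and Bora~\cite{AB} and Alam, Bora, Byers, and
Overton~\cite{ABBO} related its lowest saddle to Wilkinson's problem of
finding a nearest matrix with a multiple eigenvalue. Algebraic equations
for the critical distances in that problem were derived by Uteshev,
Kalinina, and Goncharova~\cite{UKG}, and our upper bound is an elimination
count of the same kind. We know of no earlier superlinear lower bound for
the number of saddles or local maxima of $\sigma_{\min}(A-zI)$.

The second line concerns extremal configurations in the plane, from which
we borrow two ideas. One is the point set with many acute triangles of
Conway, Croft, Erd\H os, and Guy~\cite{CCEG}. The other is Wilmshurst's use
of two pencils of lines to produce a harmonic polynomial with quadratically
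many zeros~\cite{Wilmshurst}. The latter leads to order $n^2$ saddles of
index one. Our main step, Lemma~\ref{lem:scales}, repeats this pattern at
order $n$ different scales, while each repetition adds only six to the
dimension.

Section~\ref{sec:critical} relates the Morse index of $\rho_A$ to the
singular values of $A-zI$. Section~\ref{sec:upper} bounds the number of
nondegenerate critical points with positive residual by $n(n-1)^2$; see
Theorem~\ref{thm:upper}. In Section~\ref{sec:normal} we split the critical
tori of a normal matrix and attain this bound within a factor $5/9$, and
exactly for $n=2,3$; see Corollary~\ref{cor:total}.
Section~\ref{sec:main} contains the main construction,
Theorem~\ref{thm:main}, which also covers higher indices. Finally,
Section~\ref{sec:applications} gives the consequences for pseudospectra and
for Wilkinson's problem.

\section{Critical points of the residual}\label{sec:critical}

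In this section we reduce the counting problem to functions on the plane.
The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and
$\|\cdot\|_F$ the Frobenius norm.

\begin{definition}
The index of a critical point is the number of negative eigenvalues of its
real Hessian. Let $M(n)$ be the supremum, over $A\in M_n(\C)$, of the
number of nondegenerate critical points of $\rho_A$ on $\mathbb{CP}^{n-1}$
with $\rho_A>0$. For $j\geq1$, define $M_j(n)$ in the same way, counting
only points of index $j$.
\end{definition}

Write $\sigma_1(z)\leq\dots\leq\sigma_n(z)$ for the singular values of
$A-zI$, and put $\phi_k=\sigma_k^2$. The function $\phi_k$ is real analytic
wherever $\sigma_k$ is simple. The next proposition adds an index formula
to the critical point equation of \cite[Lemma~2.3]{Shen}.

\begin{prop}\label{prop:index}
If $[u]$ is critical for $\rho_A$, then $u$ is a right singular vector of
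$A-z_A(u)I$. Suppose that $\sigma_k(z_0)$ is simple, with right singular
vector $u$. Then $z_0$ is critical for $\phi_k$ if and only if $[u]$ is
critical for $\rho_A$ and $z_0=z_A(u)$. In this case the two critical points
have the same value and the same nullity, and
\[
    \operatorname{ind}(\rho_A,[u])=2(k-1)+\operatorname{ind}(\phi_k,z_0).
\]
\end{prop}

\begin{proof}
On $\C\times\mathbb{CP}^{n-1}$ consider
\[
    G(z,[u])=\|(A-zI)u\|^2=\rho_A(u)+|z-z_A(u)|^2.
\]
By the second expression, the critical points of $G$ are the pairs
$(z_A(u),[u])$ with $[u]$ critical for $\rho_A$, and the values, indices and
nullities agree.

By the first expression, $G(z,\cdot)$ is the Rayleigh quotient of
$(A-zI)^*(A-zI)$. Its critical points are the right singular lines. The
line of a simple $\sigma_k(z)$ is nondegenerate, has index $2(k-1)$, and has
value $\phi_k(z)$. Hence it gives a critical point of $G$ exactly when
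$\nabla\phi_k(z)=0$. The Hessian of $\phi_k$ is then the Schur complement of
the $[u]$-block in the Hessian of $G$, and the claim follows from the
additivity of inertia.
\end{proof}

\begin{definition}[Generic matrices]
We call $A$ generic if
\begin{enumerate}[label=(G\arabic*)]
    \item its spectrum is simple, no two right eigenvectors are orthogonal,
    and no two left eigenvectors are orthogonal;
    \item $A-zI$ has $n$ distinct singular values for every $z\in\C$;
    \item all critical points of $\rho_A$ are nondegenerate;
    \item the discriminant of $y\mapsto\det(yI-A-zA^*)$, as a polynomial
    in $z$, has exactly $n(n-1)$ distinct roots.
\end{enumerate}
\end{definition}

\begin{lem}\label{lem:generic}
Almost every matrix is generic.
\end{lem}

\begin{proof}
Condition (G1) can be achieved by small changes of the eigenvalues and
eigenvectors. So it fails on a semialgebraic set with empty interior, which
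is a null set.

By the singular value decomposition, the matrices with a repeated singular
value form a semialgebraic set of real dimension $2n^2-3$. Its translates by
scalar matrices fill a set of dimension at most $2n^2-1$. This gives (G2).

The gradient of $\rho_A$ is $2(A^*R-\overline zR-\rho u)$, where $z,R,\rho$
are evaluated at $u$ \cite[Proposition~3.1]{Shen}. For $h\perp u$, replacing
$A$ by $A+Rh^*$ leaves $z,R,\rho$ unchanged and adds $2\rho h$ to the
gradient. Thus, on the set where $\rho>0$, the gradient is transverse to the
zero section as a function of $(A,[u])$. By the parametric transversality
theorem, for almost every $A$ all critical points with $\rho>0$ are
nondegenerate. At an eigenline with eigenvalue $\lambda$ the Hessian is
$h\mapsto2\|(I-uu^*)(A-\lambda I)h\|^2$, which is positive definite when
$\lambda$ is simple. This gives (G3).

The discriminant of the characteristic polynomial is a form of degree
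$n(n-1)$ on $M_n(\C)$. Its zero set is irreducible, since it consists of the
conjugates of the upper triangular matrices whose first two diagonal entries
agree. Its gradient is nonzero at a matrix with one Jordan block of size two
and otherwise simple spectrum. Hence the form is square-free, and it has
$n(n-1)$ distinct zeros on the line $z\mapsto A+zA'$ unless a certain
nonzero polynomial in $(A,A')$ vanishes. A nonzero polynomial remains
nonzero after the substitution $A'=A^*$. This gives (G4).
\end{proof}

Nondegenerate critical points persist, with their indices, under small
changes of $A$. Therefore $M(n)$ and $M_j(n)$ can be computed on generic
matrices.

\begin{prop}\label{prop:euler}
Let $A$ be generic.
\begin{enumerate}
    \item Exactly half of the critical points of $\rho_A$ with positive
    residual have odd index.
    \item The critical points of index one correspond bijectively to the
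    saddles of $\phi_1$. If $\phi_1$ has $\nu$ local maxima, there are
    exactly $\nu+n-1$ such saddles.
\end{enumerate}
\end{prop}

\begin{proof}
The Euler characteristic of $\mathbb{CP}^{n-1}$ is $n$, and the critical
points with zero residual are $n$ minima. The first claim follows.

The bijection is given by Proposition~\ref{prop:index}. The function
$\phi_1$ is a nonnegative proper Morse function on the plane, with finitely
many critical points. Its local minima are the $n$ eigenvalues, by
\cite{BLO}, or by \cite[Theorem~2.2]{Shen} and
Proposition~\ref{prop:index}. Hence $n-\#\{\text{saddles}\}+\nu=1$.
\end{proof}

\section{Size of the critical set}\label{sec:upper}

\begin{thm}\label{thm:upper}
For all $n\geq2$ and $j\geq1$,
\[
    M(n)\leq n(n-1)^2,\qquad M_j(n)\leq\tfrac12\,n(n-1)^2.
\]
\end{thm}

We treat $z$ and $w=\overline z$ as independent variables. Put
\[
    F(z,w,r)=\det\bigl((A^*-wI)(A-zI)-rI\bigr),\qquad
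    f(x,z,w,y)=\det(xA^*A-wA-zA^*+yI),
\]
so that $F(z,w,r)=f(1,z,w,zw-r)$. Consider in $\mathbb{CP}^3$ the three
equations of degree $n$
\begin{equation}\label{eq:system}
    f=0,\qquad g_1:=xf_z+wf_y=0,\qquad g_2:=xf_w+zf_y=0.
\end{equation}
In the chart $x=1$, with coordinates $(z,w,r)$, they read $F=F_z=F_w=0$. The
following lemma finds solutions that do not come from critical points with
positive residual.

\begin{lem}\label{lem:extra}
For generic $A$, the system \eqref{eq:system} has at least $n^2$ isolated
solutions with $x=1$, $r=0$, and at least $n(n-1)$ isolated solutions with
$x=0$.
\end{lem}

\begin{proof}
Let $\lambda_i$ be the eigenvalues, with right and left eigenvectors $\xi_i$
and $\eta_i$. Since $F(z,w,0)=\det(A-zI)\det(A^*-wI)$, at each point
$(\lambda_i,\overline{\lambda_j},0)$ we have
\[
    F=F_z=F_w=F_{zz}=F_{ww}=0,\qquad F_{zw}\neq0.
\]
Moreover,
\[
    F_r=-\tr\bigl(\adj(A-\lambda_iI)\adj(A-\lambda_jI)^*\bigr)
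\]
is a nonzero multiple of $(\eta_i^*\eta_j)(\xi_j^*\xi_i)$, so $F_r\neq0$ by
(G1). The Jacobian of $(F,F_z,F_w)$ equals $\pm F_rF_{zw}^2$. Hence these
$n^2$ solutions are isolated.

Next work in the chart $w=1$. On the plane $x=0$ we have
$f=\det(yI-A-zA^*)$. The discriminant in (G4) has degree at most $n(n-1)$,
so its roots are simple. They are nonzero by (G1). Above each root there is
a point with $f=f_y=0$, and this point solves \eqref{eq:system}. Since the
root is simple, the plane curves $f=0$ and $f_y=0$ meet transversally there.
Thus $dx,df,df_y$ are independent, and $f_z\neq0$. Euler's identity gives
$f_w=-zf_z$ at this point, whence
\[
    dg_1=f_z\,dx+df_y,\qquad dg_2=z(-f_z\,dx+df_y).
\]
Therefore $df,dg_1,dg_2$ are independent, and the solution is isolated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $A$ be generic. By Proposition~\ref{prop:index}, a critical point with
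positive residual corresponds to a nondegenerate critical point $z_0$ of
some $\phi_k$. Near $(z_0,\overline{z_0},\phi_k(z_0))$, the polynomial $F$ is
a nonvanishing holomorphic multiple of $r-\widetilde\phi(z,w)$, where
$\widetilde\phi$ is holomorphic and $\widetilde\phi(z,\overline z)=\phi_k(z)$.
Locally, \eqref{eq:system} says that $r=\widetilde\phi$ and
$d\widetilde\phi=0$. So we obtain an isolated solution with $r>0$. By (G2),
different critical points give different solutions.

Three surfaces of degree $n$ in $\mathbb{CP}^3$ have at most $n^3$ isolated
common points, by B\'ezout's inequality \cite[Chapter~12]{Fulton}. By
Lemma~\ref{lem:extra}, the number of critical points with positive residual
is at most
\[
    n^3-n^2-n(n-1)=n(n-1)^2.
\]
The bound on $M_j(n)$ follows from the first part of
Proposition~\ref{prop:euler}.
\end{proof}

\section{Critical sets near normal matrices}\label{sec:normal}

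The identity
\[
    n(n-1)^2=2\binom n2+6\binom n3
\]
suggests splitting each critical circle of a normal matrix into two points
and each critical two-torus into six. We show that a single perturbation
does this for all components at once. As in \cite{Shen}, distinct points of
the plane are in general position if no three are collinear, no four are
concyclic, and no three form a right triangle.

\begin{thm}\label{thm:splitting}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, where the $\lambda_i$ are in
general position and span exactly $a$ acute triangles. Let $E$ be the
strictly upper triangular matrix with
\[
    E_{ij}=\ii\,\frac{\lambda_i-\lambda_j}{|\lambda_i-\lambda_j|}
    \qquad(i<j).
\]
For all sufficiently small $\varepsilon>0$, the function
$\rho_{\Lambda+\varepsilon E}$ has at least $n(n-1)+6a$ nondegenerate
critical points with positive residual.
\end{thm}

\begin{proof}
By \cite[Theorem~4.7]{Shen}, each pair and each acute triple $S$ of indices
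gives a critical torus of $\rho_\Lambda$,
\[
    C_S=\bigl\{[u]:\ u_i=\sqrt{p_i}\,e^{\ii\theta_i}\ (i\in S),\quad
    u_k=0\ (k\notin S)\bigr\}.
\]
Here $p_i>0$ are the barycentric coordinates of the midpoint or circumcenter
$c$. Put $q_i=\lambda_i-c$. Then $|q_i|=R$ for $i\in S$, where $R$ is the
radius, and $\sum_{i\in S}p_iq_i=0$.

The Hessian of $\rho_\Lambda$ is nondegenerate transversally to $C_S$.
Indeed, $\rho_\Lambda=\sum_i|u_i|^2|q_i|^2-\bigl|\sum_i|u_i|^2q_i\bigr|^2$ is
a strictly concave quadratic function of the weights supported on $S$. A
coordinate $u_k$ with $k\notin S$ contributes the quadratic term
$(|q_k|^2-R^2)|u_k|^2$, which is nonzero by general position.

We have $\rho_{\Lambda+\varepsilon E}=\rho_\Lambda+\varepsilon V+
\varepsilon^2\rho_E$, where $V(u)=2\Rea R_\Lambda(u)^*Eu$. Eliminating the
transverse variables by the implicit function theorem leaves the function
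$R^2+\varepsilon V|_{C_S}+O(\varepsilon^2)$ on $C_S$, with the error bounded
in $C^2$. So every nondegenerate critical point of $V|_{C_S}$ continues to a
nondegenerate critical point of $\rho_{\Lambda+\varepsilon E}$. On $C_S$,
\[
    V=2\Rea\sum_{i<j,\ i,j\in S}H_{ij}\overline{u_i}u_j,\qquad
    H_{ij}=\overline{q_i}E_{ij},\qquad |H_{ij}|=R.
\]
For a pair, this is a nonzero multiple of a shifted cosine. It has two
nondegenerate critical points.

Consider a triple, labelled $1<2<3$. Since $\overline{q_i}=R^2/q_i$, the
product $H_{12}H_{23}\overline{H_{13}}$ is a positive multiple of $\ii X$,
where
\[
    X=\frac{(q_1-q_2)(q_2-q_3)(q_3-q_1)}{q_1q_2q_3},\qquad \overline X=-X.
\]
So the product is real. After shifting the phases $\theta_i$, the three
coefficients $H_{ij}$ are therefore all equal to $R$ or all equal to $-R$.
Hence
\[
    V=\pm R\bigl(|W|^2-1\bigr),\qquad
    W=\sum_{i=1}^3\sqrt{p_i}\,e^{\ii\theta_i}.
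\]
The relation $\sum p_iq_i=0$ shows that the $p_i$ satisfy the strict triangle
inequalities, and then so do their square roots. Thus $W$ has two zeros
modulo a common phase. They are regular zeros, and so nondegenerate minima
of $|W|^2$.

There are four further critical points, at which the three summands of $W$
are collinear. If these summands are the real numbers
$a_i=\pm\sqrt{p_i}$, the quadratic part of $|W|^2$ in the phase increments
$t_i$ is $-\sum_{i<j}a_ia_j(t_i-t_j)^2$. With $t_3=0$, its determinant is
$a_1a_2a_3(a_1+a_2+a_3)\neq0$. Hence $V|_{C_S}$ has six nondegenerate
critical points.
\end{proof}

\begin{cor}\label{cor:total}
For every $n\geq2$,
\[
    \boxed{\;\tfrac59\,n(n-1)^2\leq M(n)\leq n(n-1)^2.\;}
\]
Moreover, $M(2)=2$ and $M(3)=12$.
\end{cor}

\begin{proof}
We use the three-cluster configuration of \cite{CCEG}, and include its
verification. Indices are taken modulo three. Write $n=n_0+n_1+n_2$ with
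parts as equal as possible. Take an acute triangle $P_0P_1P_2$ with angles
$\alpha_i$ such that $\cos\alpha_0<(2n)^{-3}$, and put $\delta_i=(2n)^{-i}$
for $i=0,1,2$. Then
\begin{equation}\label{eq:clusters}
    2n\,\delta_{i+1}\cos\alpha_{i+1}<\delta_i\qquad(i=0,1,2).
\end{equation}
Cluster $i$ consists of $n_i$ points on the circle through $P_i$ centered at
$P_{i+1}$, at arc distances $t\delta_i,\dots,n_it\delta_i$ from $P_i$. For
small $t>0$, every triangle with one vertex in each cluster is acute.

Now let $x,x'$ lie in cluster $i$ and $y$ in cluster $i+1$. The angle at $y$
is small. The other two angles are acute if the distance from $y$ to the
perpendicular bisector of $xx'$ is less than $|x-x'|/2$. This bisector passes
through $P_{i+1}$ and tends to the line $P_iP_{i+1}$ as $t\to0$. So the
distance is at most $nt\delta_{i+1}\cos\alpha_{i+1}+O(t^2)$, whereas
$|x-x'|\geq t\delta_i-O(t^2)$. By \eqref{eq:clusters}, the triangle is acute
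for small $t$.

After a small perturbation into general position, we have
\[
    a\geq n_0n_1n_2+\sum_{i=0}^2\binom{n_i}2n_{i+1}.
\]
For $n=3m$, $3m+1$, $3m+2$, the number $n(n-1)+6a$ is thus at least
\[
    15m^3-3m,\qquad 15m^3+15m^2,\qquad 15m^3+30m^2+15m+2,
\]
respectively. Each value is at least $\frac59n(n-1)^2$, and the values for
$n=2,3$ are $2$ and $12$. It remains to apply Theorems~\ref{thm:splitting}
and~\ref{thm:upper}.
\end{proof}

\section{Saddles of index one for nonnormal matrices}\label{sec:main}

Among the points found in Theorem~\ref{thm:splitting}, only those coming from
Gabriel edges can have index one. We now leave the neighborhood of the normal
matrices and place order $n^3$ critical points at a single prescribed index.

\begin{thm}\label{thm:main}
For $n\geq2$ and $1\leq j\leq n$,
\[
    \boxed{\;M_j(n)\geq8\Bigl\lfloor\frac{n-j+1}{18}\Bigr\rfloor^3.\;}
\]
Consequently, $M_j(n)=\Theta(n^3)$ as $n\to\infty$, uniformly for
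$1\leq j\leq n/2$.
\end{thm}

By Proposition~\ref{prop:euler}, the task is to produce many local minima of
the resolvent norm $\|(zI-A)^{-1}\|=1/\sigma_1(z)$. We record them in a form
that is stable under uniform approximation.

\begin{definition}
A closed disk $D\subset\C$ is a pit of level $\theta$ for a real function
$\Theta$ if $\Theta$ is defined and continuous on $D$, is less than $\theta$
at the center, and is greater than $\theta$ on $\partial D$.
\end{definition}

A pit contains a local minimum in its interior. It remains a pit of the same
level after a sufficiently small uniform perturbation of $\Theta$ on $D$.

\begin{prop}\label{prop:pits}
Let $d,K\geq1$ be integers and let $n\geq6(d+K)$. For all $A$ in a nonempty
open subset of $M_n(\C)$, the resolvent norm has $2Kd^2$ pairwise disjoint
pits. They form $K$ groups, each consisting of $2d^2$ pits of a common level.
\end{prop}

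We need two lemmas. Until the end of the proof of the proposition, we fix $d$
and put
\[
    b_1(z)=1,\qquad b_2(z)=(z-e^{\ii})^d,\qquad b_3=-b_1-b_2.
\]
The first lemma is a variant of Wilmshurst's example \cite{Wilmshurst}.

\begin{lem}\label{lem:grid}
The function
\[
    H(z)=\max_{\alpha=1,2,3}\Rea\frac{b_\alpha(z)}{z^{2d}}
\]
has $2d^2$ pairwise disjoint pits of a common level in $\C\setminus\{0\}$.
\end{lem}

\begin{proof}
The three real parts sum to zero. Hence $H\geq0$, with equality exactly when
\[
    z^{2d}\in\ii\mathbb R\qquad\text{and}\qquad(z-e^{\ii})^d\in\mathbb R.
\]
The first condition defines $2d$ lines through $0$, whose angles are the odd
multiples of $\pi/(4d)$. The second defines $d$ lines through $e^{\ii}$, whose
angles are the multiples of $\pi/d$. No line of the first family is parallel
to one of the second. The line through $0$ and $e^{\ii}$ belongs to neither
family. So $H$ has exactly $2d^2$ zeros. Small disjoint disks centered at
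these zeros are pits of any sufficiently small positive level.
\end{proof}

The second lemma reproduces this pattern at $K$ scales. Given positive
numbers $\ell_k,\beta_k,L_k$ for $1\leq k\leq K$, define three $K\times K$
rational matrix functions by
\begin{equation}\label{eq:transfer}
    T_\alpha(z)_{jk}=
    \frac{k^{-1}\delta_{jk}+\beta_j\beta_k\,b_\alpha(z/\ell_k)\,z^{-2d}}
         {(1-z/L_j)(1-z/L_k)},
\end{equation}
and put $\Theta_K(z)=\max_\alpha\|T_\alpha(z)\|$. The second term of the
numerator is a matrix of rank one with a constant column space. This will
allow a single Jordan block of size $2d$ to generate it, however large $K$
is.

\begin{lem}\label{lem:scales}
For every $K$, the parameters can be chosen so that $\Theta_K$ has $K$ groups
of $2d^2$ pits, with a common level in each group. The pits are pairwise
disjoint, they avoid $0,L_1,\dots,L_K$, and $\Theta_K>1/(K+1)$ on all of them.
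\end{lem}

\begin{proof}
We use induction on $K$, starting with empty matrices and $\Theta_0=0$.
Suppose that the parameters with indices below $K$ have been fixed. We choose
$\ell=\ell_K$, $\beta=\beta_K$ and $L_K$, in this order. For the first two
choices we set $L_K=\infty$, that is, we omit the factors $1-z/L_K$. Then
\[
    T_\alpha(z)=
    \begin{pmatrix}
        T_\alpha^0(z)&\beta x(z)\\
        \beta y(z)^T&\tau(z)
    \end{pmatrix},
    \qquad
    \tau(z)=\frac1K+\beta^2\,\frac{b_\alpha(z/\ell)}{z^{2d}},
\]
where $T_\alpha^0$ is the matrix of the preceding step and
\[
    x_j(z)=\frac{\beta_j\,b_\alpha(z/\ell)}{z^{2d}(1-z/L_j)},\qquad
    y_j(z)=\frac{\beta_j\,b_\alpha(z/\ell_j)}{z^{2d}(1-z/L_j)}
    \qquad(j<K).
\]

\emph{Choice of $\ell$.} Let $\mathcal D$ be the union of the disks of
Lemma~\ref{lem:grid}, a compact subset of $\C\setminus\{0\}$. Put
$z=\ell\zeta$ and let $\ell\to\infty$. All estimates in this step are uniform
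in $\zeta\in\mathcal D$ and in $0<\beta\leq1$. Since $\deg b_\alpha\leq d$,
\[
    \|T_\alpha^0\|=O(\ell^{-2}),\qquad
    \eta:=\beta\max(\|x\|,\|y\|)=O(\beta\ell^{-d-1}),
\]
and
\[
    |\tau|=\frac1K+\beta^2\ell^{-2d}\Rea\frac{b_\alpha(\zeta)}{\zeta^{2d}}
    +O(\beta^4\ell^{-4d}).
\]
For large $\ell$ we have $\|T_\alpha^0\|\leq|\tau|/2$. Bounding each block by
its norm gives
\[
    |\tau|\leq\|T_\alpha\|\leq
    \left\|\begin{pmatrix}|\tau|/2&\eta\\ \eta&|\tau|\end{pmatrix}\right\|
    \leq|\tau|+\frac{2\eta^2}{|\tau|}.
\]
Here $\eta^2=O(\beta^2\ell^{-2d-2})$. Taking the maximum over $\alpha$, we
obtain
\begin{equation}\label{eq:copy}
    \Theta_K(\ell\zeta)=\frac1K+\beta^2\ell^{-2d}
    \bigl(H(\zeta)+O(\ell^{-2})\bigr).
\end{equation}
Let $\theta$ be the level in Lemma~\ref{lem:grid}. By \eqref{eq:copy}, we can
fix $\ell$ so large that, for every $0<\beta\leq1$, the disks of
$\ell\mathcal D$ are pits of level $1/K+\beta^2\ell^{-2d}\theta$ on which
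$\Theta_K>1/(K+1)$. We also take $\ell$ so large that these disks miss the old
pits and the points $L_1,\dots,L_{K-1}$.

\emph{Choice of $\beta$.} As $\beta\to0$, the function $\Theta_K$ converges
uniformly on the old pits to $\max(\Theta_{K-1},1/K)$. By the induction
hypothesis, this maximum equals $\Theta_{K-1}$ there. So for small $\beta>0$
the old pits are pits of $\Theta_K$, with the same levels, and
$\Theta_K>1/(K+1)$ on them. Fix such a $\beta\leq1$.

\emph{Choice of $L_K$.} As $L_K\to\infty$, the factor $1-z/L_K$ tends to $1$
uniformly on all the disks. Hence a sufficiently large finite $L_K$, lying
outside the disks, preserves all the required strict inequalities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pits}]
Take the parameters of Lemma~\ref{lem:scales}. Let $J$ be the upper triangular
nilpotent Jordan block of size $2d$, so that
\[
    e_1^T(zI-J)^{-1}=(z^{-1},z^{-2},\dots,z^{-2d}).
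\]
Since $\deg b_\alpha<2d$, there is a $2d\times K$ matrix $B_\alpha$ with
\[
    e_1^T(zI-J)^{-1}B_\alpha e_k=L_k\beta_k\,b_\alpha(z/\ell_k)\,z^{-2d}
    \qquad(1\leq k\leq K).
\]
Let $C$ be the $K\times2d$ matrix whose $j$th row is $L_j\beta_je_1^T$. Put
$L=\diag(L_k)$, $D=\diag(L_k^2/k)$, and
\[
    A_\alpha(t)=
    \begin{pmatrix}
        L&tC&t^2D\\
        0&J&tB_\alpha\\
        0&0&L
    \end{pmatrix}\in M_{2d+2K}(\C).
\]
By \eqref{eq:transfer}, the upper right block of $(zI-A_\alpha(t))^{-1}$ is
\[
    t^2(zI-L)^{-1}\bigl(D+C(zI-J)^{-1}B_\alpha\bigr)(zI-L)^{-1}
    =t^2\,T_\alpha(z).
\]
All other blocks are $O(t)$ as $t\to\infty$, uniformly on the pits.

Let $A(t)$ be the direct sum of $A_1(t)$, $A_2(t)$, $A_3(t)$ and a zero matrix
of size $n-6(d+K)$. Then
\[
    t^{-2}\|(zI-A(t))^{-1}\|\longrightarrow\Theta_K(z)
\]
uniformly on the pits. For large $t$ they are therefore pits of the resolvent
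norm of $A(t)$, with their levels multiplied by $t^2$. The same holds for all
matrices sufficiently close to $A(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $j=2q+1$ or $j=2q+2$, and put $m=\lfloor(n-j+1)/18\rfloor$. We may assume
that $m\geq1$. Since $n-2q\geq18m$, Proposition~\ref{prop:pits} applies in
dimension $n-2q$ with $d=2m$ and $K=m$. By Lemma~\ref{lem:generic}, it gives a
generic matrix $A_0$ whose function $\phi_1$ has at least $8m^3$ local maxima.
By Proposition~\ref{prop:euler}, this function also has at least $8m^3$
saddles. All these points are nondegenerate and have positive value.

Now put
\[
    A=A_0\oplus\begin{pmatrix}0&w\\0&0\end{pmatrix}^{\oplus q},\qquad w>0.
\]
After subtraction of $zI$, each added block has one singular value at least $w$
and one at most $|z|^2/w$. So for large $w$, near each of the points above, the
function $\phi_1$ of $A_0$ is the function $\phi_{q+1}$ of $A$, and this
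singular value is simple. By Proposition~\ref{prop:index}, the saddles give
nondegenerate critical points of $\rho_A$ of index $2q+1$, and the maxima give
points of index $2q+2$. The last assertion follows from
Theorem~\ref{thm:upper}.
\end{proof}

\begin{rem}
For the matrices constructed with $j=1$, the set of starting points from which
the residual flow does not reach an eigenline contains at least
$8\lfloor n/18\rfloor^3$ disjoint stable manifolds of codimension one. The
construction uses widely separated scales, and the critical values are very
small compared with $\|A\|^2$. We make no claim about the number of index-one
saddles above a fixed relative residual. The exact constants also remain open.
The first undecided total count is $30\leq M(4)\leq36$.
\end{rem}

\section{Pseudospectra and nearest defective matrices}\label{sec:applications}

For $\varepsilon>0$, the $\varepsilon$-pseudospectrum of $A$ is the set
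$\{z:\sigma_1(z)\leq\varepsilon\}$. A hole is a bounded component of its
complement. For a normal matrix, every local minimum of the resolvent norm is a
vertex of the Voronoi diagram of the spectrum. So there are only $O(n)$ local
minima and $O(n)$ holes. In general the two counts have different orders.

\begin{cor}\label{cor:pseudospectra}
Let $n\geq18$.
\begin{enumerate}
    \item The largest number of strict local minima of the resolvent norm of a
    matrix in $M_n(\C)$ lies between $8\lfloor n/18\rfloor^3$ and
    $\frac12n(n-1)^2$.
    \item The largest number of holes of a pseudospectrum of a matrix in
    $M_n(\C)$ lies between $2(\lfloor n/6\rfloor-1)^2$ and $(2n-1)^2$.
\end{enumerate}
\end{cor}

\begin{proof}
The first lower bound was obtained in the proof of Theorem~\ref{thm:main}.
Conversely, any finitely many strict local minima are centers of disjoint pits.
These remain pits for a nearby generic matrix, and each then gives a critical
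point of index two. Theorem~\ref{thm:upper} bounds their number.

A pit of level $1/\varepsilon$ contains a hole of the
$\varepsilon$-pseudospectrum. So Proposition~\ref{prop:pits} with $K=1$ and
$d=\lfloor n/6\rfloor-1$ gives the second lower bound. For the upper bound, the
real polynomial $F(z,\overline z,\varepsilon^2)$ has degree $2n$, is positive in
each hole, and vanishes on its boundary. Fix finitely many holes. After adding a
small generic linear function, the polynomial has a nondegenerate local maximum
in each of them. By B\'ezout's inequality it has at most $(2n-1)^2$
nondegenerate critical points.
\end{proof}

We turn to Wilkinson's problem. Let $\Sigma\subset M_n(\C)$ be the set of
matrices with a multiple eigenvalue. The next proposition is a local form of the
coalescence argument of \cite{AB,ABBO}.

\begin{prop}\label{prop:wilkinson}
For almost every $A$, the map $[u]\mapsto A-R_A(u)u^*$ sends the index-one
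critical points of $\rho_A$ injectively to strict local minimizers of
$B\mapsto\|A-B\|_F$ on $\Sigma$.
\end{prop}

\begin{proof}
Let $A$ be generic and let $[u]$ have index one. Then $z_0=z_A(u)$ is a
nondegenerate saddle of $\phi_1$. Put $s=\sigma_1(z_0)$, $v=R_A(u)/s$ and
$B_0=A-svu^*$. The vectors $u,v$ are orthonormal, $(A-z_0I)u=sv$, and
$(A-z_0I)^*v=su$. Hence the function $\psi(z)=s\,u^*(A-zI)^{-1}v$ satisfies
\[
    \psi(z_0)=1,\qquad\psi'(z_0)=\frac{v^*u}s=0,\qquad
    \sigma_1(z)\,|\psi(z)|\leq s,
\]
and
\begin{equation}\label{eq:secular}
    \det\bigl(A+t(B_0-A)-zI\bigr)=\det(A-zI)\,\bigl(1-t\psi(z)\bigr).
\end{equation}
If $\psi''(z_0)=0$, then $\sigma_1(z)\leq s+O(|z-z_0|^3)$, which is impossible at
a nondegenerate saddle. So $z_0$ is an eigenvalue of $B_0$ of algebraic
multiplicity exactly two.

For almost every $A$, no such $B_0$ has a second multiple eigenvalue. Indeed, the
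matrices with two distinct multiple eigenvalues form a semialgebraic set of real
dimension at most $2n^2-4$. Since $B_0-z_0I$ has rank $n-1$, the pair $(B_0,z_0)$
determines $svu^*$ up to a complex factor. The exceptional $A$ thus lie in a set
of real dimension at most $2n^2-2$. We exclude them. Then $B_0$ determines $z_0$,
which proves injectivity.

By the Morse lemma, $z_0$ has a small neighborhood $U$ in which
$\{\sigma_1<s\}$ consists of two open sectors whose closures meet only at $z_0$.
We may assume that $\overline U$ contains no other eigenvalue of $B_0$. By
\eqref{eq:secular}, as $t\uparrow1$ the two eigenvalues of $A+t(B_0-A)$ in $U$ are
\[
    z_\pm(t)=z_0\pm c\sqrt{1-t}+O(1-t),\qquad c\neq0.
\]
They satisfy $\sigma_1(z_\pm(t))\leq ts$. Hence the Hessian of $\phi_1$ is
strictly negative in the direction $c$, and $z_\pm(t)$ lie in different sectors
for $t$ close to $1$. Fix such a value $t_0<1$, so close to $1$ that no
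eigenvalue meets $\partial U$ for $t_0\leq t\leq1$.

Let $B\in\Sigma$ be sufficiently close to $B_0$, and suppose that
$\|A-B\|_F\leq s$. For $t_0\leq t\leq1$, the matrix $A+t(B-A)$ has exactly two
eigenvalues in $U$ and none on $\partial U$. At $t=t_0$ they lie in different
sectors. For $t<1$ they satisfy $\sigma_1\leq ts<s$, so they stay in these
sectors. At $t=1$ they coincide, because the remaining eigenvalues of $B$ are
simple. Their common value must be $z_0$.

Thus $B-z_0I$ is a singular matrix within Frobenius distance $s$ of $A-z_0I$.
Since the least singular value $s$ is simple, the Eckart--Young theorem shows
that $B_0-z_0I$ is the only such matrix. Hence $B=B_0$.
\end{proof}

\begin{cor}
For every $n\geq18$ there is a matrix $A\in M_n(\C)$ with simple spectrum such
that $B\mapsto\|A-B\|_F$ has at least $8\lfloor n/18\rfloor^3+n-1$ strict local
minimizers on $\Sigma$.
\end{cor}

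\begin{proof}
Apply Proposition~\ref{prop:pits} with $K=\lfloor n/18\rfloor$ and $d=2K$. In the
resulting open set, choose a generic matrix to which
Proposition~\ref{prop:wilkinson} applies. By Proposition~\ref{prop:euler}, its
residual has at least $8K^3+n-1$ critical points of index one.
\end{proof}

\end{document}
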